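# A variable metric stochastic cutting plane method: Minimizing a sum of $N$ convex functions over a box with $\tilde O(d+Nd^{3/4})$ oracle calls

Claude

*Autonomous unpublished manuscript*

*Keywords:* Variable metric; Stochastic optimization; Finite sum; Cutting plane method; Oracle complexity

**Abstract.** Mini-batches make the iterations of a training method cheap, and a variable metric can make their number independent of the conditioning. We show that the two gains can be combined, even when there are fewer samples than parameters. An average of $N$ convex, possibly nonsmooth functions, bounded by one on a box in $\mathbb R^d$, can be minimized to accuracy $\varepsilon$, with probability $1-\delta$, by $\tilde O(d+Nd^{3/4})$ evaluations of single functions and their subgradients. The hidden factor is a power of $\log(d/(\varepsilon\delta))$. Up to this factor, the bound improves the $O(Nd\log(1/\varepsilon))$ bound of cutting plane methods by $\min\{N,d^{1/4}\}$, and it is optimal for $N\le d^{1/4}$: in that range, minimizing a sum costs no more than minimizing one function. For $N\le d$ piecewise linear functions with polynomially many pieces, the bound becomes $\tilde O(d+N\sqrt d)$. The results concern oracle calls, and the method also solves polynomially many auxiliary linear programs.

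## 1. Introduction

Training a convex classifier, fitting a model to data held by several machines, and minimizing a sum of submodular functions all lead to problems of the form

$$\min_{x\in[-1,1]^d}P(x):=\frac1N\sum_{i=1}^N f_i(x)+R(x),\tag{1}$$

where the losses $f_i:\mathbb R^d\to\mathbb R$ and the regularizer $R:\mathbb R^d\to\mathbb R$ are convex. We assume that $|f_i+R|\le1$ on the box. Any other box or known bound reduces to this case by scaling. The function $R$ is known, whereas the losses are black boxes: one *oracle call* returns the value and a subgradient of one $f_i$ at one point. We ask how many calls are needed to find a point whose value is within $\varepsilon$ of the minimum $P^*$.

Stochastic gradient methods and their variance-reduced versions [1–3] use few calls per iteration. Their iteration bounds grow polynomially with $1/\varepsilon$ or with a condition number, and this is unavoidable when the dimension is unrestricted [4]. To speed them up, Cascarano, Franchini, Kobler, Porta and Sebastiani [5] combine a variable metric with a test on the sample and a relaxed acceptance rule for the step. They prove almost sure convergence and observe savings in epochs, also on problems with $N<d$. Their analysis does not establish a gain from the metric. This raises the question of whether a variable metric can remove the dependence on the conditioning while the saving from mini-batches is kept.

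With full batches, cutting plane methods remove that dependence. They need $\tilde O(d)$ subgradients of $P$ [6–8], hence $\tilde O(Nd)$ calls, while a single function requires $\Omega(d\log(1/\varepsilon))$ calls [6,9]. Dong, Jiang, Lee, Padmanabhan and Ye [10] obtain $\tilde O(\sum_i d_i)$ calls when $f_i$ depends on $d_i$ coordinates; see also [11]. As they point out, this gives no gain when the losses depend on all the parameters. Interior point methods need only $\tilde O(\sqrt d)$ iterations for linear programs [11,12], but they use the constraint matrix explicitly. For the black-box problem (1), we know of no published bound that is polylogarithmic in $1/\varepsilon$ and polynomially better than $Nd$.

*Contributions.* Our main result (Theorem 3) is that, for all $N$ and $d$, problem (1) can be solved to accuracy $\varepsilon$, with probability $1-\delta$, using

$$O\Big((d+Nd^{3/4})\log^7\frac d{\varepsilon\delta}\Big)\tag{2}$$

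calls. Neither smoothness, strong convexity, sparsity nor similarity of the losses is assumed. For $N\le d^{1/4}$, this determines the oracle complexity of (1) up to logarithmic factors. The method has three ingredients.

- An increasing sequence of scaling matrices defines ellipsoids inscribed in the current localization polytope. Their centers travel a total distance of only $\tilde O(d)$, each move being measured in the metric of the moment.
- Each mini-batch is tested at random points near a trial step, which is much longer than the step actually taken. With high probability, a failed test yields a nearly central cut of the polytope, so only $\tilde O(d)$ tests can fail.
- Each mini-batch has a margin, defined by the probability that a perturbed iterate satisfies a relaxed constraint. Mini-batches with small margins are sampled more often, and the others need to be visited only $\tilde O(d^{3/4})$ times.

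Several ideas come from earlier work. The bound on the movement of Steiner points by the decrease of the mean width is due to Bubeck, Klartag, Lee, Li and Sellke [13], and it has been used for oracle complexity in [14]. We extend it to a metric that changes by rank-one updates, in the spirit of Shor's space dilation [15]. Querying between an iterate and a candidate point appears in [16,17], and acceleration by random smoothing in [18,19]. Our sampling rule descends from Clarkson's reweighting [20], exponential potentials [21] and the locally frozen softmax weights of [22]. Epigraph variables for the single losses are also used in [10].

*Notations*

- For a positive definite $D$, we write $\|x\|_D=(x^TDx)^{1/2}$. The dual norm is $\|\cdot\|_{D^{-1}}$. The relation $D'\succeq D$ means that $D'-D$ is positive semidefinite.
- $\Phi$ is the standard normal distribution function, and $\mathcal N(0,\Sigma)$ is the centered Gaussian law with covariance $\Sigma$.
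- $\sigma_K(y)=\max_{w\in K}y^Tw$ is the support function of a compact convex set $K$.
- $\tilde O$ hides a power of the logarithm of the problem dimensions, $1/\varepsilon$ and $1/\delta$.

## 2. The method and its convergence analysis

We first study a feasibility problem, to which (1) is reduced in Section 4. Let $Q=[-1,1]^n$. We look for a point $w$ with $\max_j h_j(w)\le\varepsilon$, where $h_1,\dots,h_M$ have the following properties.

(i) Each $h_j:\mathbb R^n\to[0,+\infty]$ is closed and convex, at most $1$ on $Q$, and $+\infty$ outside $Q$.

(ii) All the $h_j$ vanish on a common Euclidean ball of known radius $\rho\in(0,1]$ and unknown center.

(iii) Given $j$, a point $y$ and a level $\lambda>0$, an oracle either confirms that $h_j(y)\le\lambda$ or returns a *cut*, namely an affine function $\ell\le h_j$ with $\ell(y)>\lambda$.

Every cut is nonpositive on the ball in (ii), and therefore has nonzero gradient.

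The method has a parameter $q\in[1,n]$. The value $q=n$ is always admissible, and it is the one that gives (2). A smaller $q$ is admissible if, for each $j$, there are at most $e^q$ rays from the origin that contain the gradients of the cuts returned at almost every $y$.

For $\varepsilon,\delta\in(0,1/2)$, we set

$$L=\Big\lceil C_0\log\frac{nM}{\rho\varepsilon\delta}\Big\rceil,\qquad r=\frac1{8\sqrt{qL}},\qquad \tau=\frac1{2\sqrt q}.\tag{3}$$

The absolute constant $C_0$ is so large that $L\ge\max\{9,\,2\log M,\,\log(1/\varepsilon)\}$, and that $e^{L/4}$ exceeds the finitely many fixed polynomials in $n,M,L,1/\rho,1/\delta$ with which it is compared below.

Starting from $w^{(0)}=0$, $\lambda_0=1$ and $D_0=I$, we consider the iteration

$$w^{(k+1)}=(1-\alpha_k)w^{(k)}+\frac{\alpha_k}m\sum_{t=1}^m v_{k,t},\qquad \lambda_{k+1}=(1-\alpha_k)\lambda_k.\tag{4}$$

Each point $v_{k,t}$ comes with a scaling matrix $D_{k,t}$, and

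$$D_k\preceq D_{k,1}\preceq\dots\preceq D_{k,m}\preceq D_{k+1}.$$

These objects are constructed in Section 3. Here we identify a condition under which $w^{(k)}$ satisfies all the constraints with tolerance $\lambda_k$. The analysis uses the *margins*

$$u_j(y,\lambda;D):=\Phi^{-1}\big(\Pr[\,h_j(y+\xi)\le\lambda\,]\big),\qquad \xi\sim\mathcal N(0,r^2D^{-1}).\tag{5}$$

They are finite for $\lambda>0$, because the sublevel sets are bounded and have interior points.

Lemma 1 recalls three classical Gaussian inequalities, and Lemma 2 derives the properties of the margins.

**Lemma 1.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $A,A'$ be compact convex sets with $\gamma(A)=\Phi(a)$ and $\gamma(A')=\Phi(a')$, where $a,a'\in\mathbb R$.*

a. *[23] For $\theta\in[0,1]$, $\ \gamma((1-\theta)A+\theta A')\ge\Phi((1-\theta)a+\theta a')$.*

b. *[24] For $t\ge0$, the set of points within distance $t$ of $A$ has measure at least $\Phi(a+t)$.*

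c. *(Neyman–Pearson lemma.) For $z\in\mathbb R^n$, $\ \gamma(A+z)\le\Phi(a+\|z\|)$.*

We also use the bound $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

**Lemma 2.** *Let $\lambda>0$, and let $D'\succeq D$ be positive definite.*

a. *$u_j(y,\lambda;D)$ is jointly concave in $(y,\lambda)$.*

b. *$|u_j(y,\lambda;D)-u_j(y',\lambda;D)|\le\|y-y'\|_D/r$.*

c. *If $u_j(y,\lambda;D)>0$, then $h_j(y)\le\lambda$ and $u_j(y,\lambda;D')\ge u_j(y,\lambda;D)$.*

d. *If $u_j(y,\lambda;D')\ge0$, then $u_j(y,\lambda;D)\ge-\sqrt{\log(\det D'/\det D)}$.*

**Proof.** The margin equals $\Phi^{-1}(\gamma(A(y,\lambda)))$, where

$$A(y,\lambda)=\{z:h_j(y+rD^{-1/2}z)\le\lambda\}.$$

Since $h_j$ is convex, the set associated with a convex combination of two pairs $(y,\lambda)$ contains the same combination of the two sets. Item *a* thus follows from Lemma 1a. Changing $y$ to $y'$ translates the set by a vector of length $\|y-y'\|_D/r$, so item *b* follows from Lemma 1c.

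For item *c*, if $h_j(y)>\lambda$, then $A(y,\lambda)$ lies in a half-space that misses the origin, and the margin is not positive. Next, write $u=u_j(y,\lambda;D)$ and $u'=u_j(y,\lambda;D')$, and let $a$ be a supergradient of $u_j(\cdot,\lambda;D')$ at $y$. With $\zeta\sim\mathcal N(0,r^2(D^{-1}-D'^{-1}))$, we have

$$\Phi(u)=\mathbb E\,\Phi\big(u_j(y+\zeta,\lambda;D')\big)\le\mathbb E\,\Phi(u'+a^T\zeta)=\Phi\bigg(\frac{u'}{\sqrt{1+\operatorname{Var}(a^T\zeta)}}\bigg).$$

Hence $u>0$ implies $u'\ge u$.

For item *d*, let $J=\log(\det D'/\det D)$. The density of $\mathcal N(0,r^2D'^{-1})$ is everywhere at most $e^{J/2}$ times that of $\mathcal N(0,r^2D^{-1})$. Therefore $\Phi(u)\ge\frac12e^{-J/2}\ge\Phi(-\sqrt J)$. □

Lemma 3 explains the choice of $\tau$. If an iterate has a nonnegative margin, a violation found after a trial step of length $\tau$ towards $v$ gives a cut that excludes $v$ or passes close to it.

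**Lemma 3.** *Suppose that $u_j(w,\lambda;D)\ge0$. Fix $v\in\mathbb R^n$, draw $\xi\sim\mathcal N(0,r^2D^{-1})$, and query $h_j$ at the point $(1-\tau)w+\tau v+\xi$ with level $(1-\tau)\lambda$. With probability at least $1-2e^{-L/2}$, either the oracle confirms or its cut satisfies*

$$\ell(v)>-\tfrac12\|\nabla\ell\|_{D^{-1}}.\tag{6}$$

**Proof.** By Lemma 1b, except with probability $e^{-L/2}$, there is $\xi'$ with $h_j(w+\xi')\le\lambda$ and $\|\xi-\xi'\|_D\le r\sqrt L=\tau/4$. On this event, every affine $\ell\le h_j$ with gradient $g$ satisfies

$$\ell(w+\xi)\le\lambda+\tfrac\tau4\|g\|_{D^{-1}}.\tag{7}$$

Moreover, except with probability $e^{-L/2}$, the gradient of a returned cut satisfies

$$g^T\xi\le\tfrac14\|g\|_{D^{-1}}.\tag{8}$$

For $q=n$, this holds because Gaussian concentration gives $\|\xi\|_D\le r(\sqrt n+\sqrt L)\le1/4$. For a smaller admissible $q$, each fixed ray violates (8) with probability at most $e^{-1/(32r^2)}=e^{-2qL}$, and there are at most $e^q$ rays.

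Since $\ell$ is affine, a returned cut satisfies

$$(1-\tau)\ell(w+\xi)+\tau\ell(v+\xi)>(1-\tau)\lambda.$$

By (7), $\ell(v+\xi)>-\frac14\|g\|_{D^{-1}}$. Together with (8), this gives (6). □

During iteration $k$, we define the *deficit* of $h_j$ at a pair $(v,D)$ by

$$e_j(v,D):=\max\Big\{0,\ 2-u_j\big((1-\tau)w^{(k)}+\tau v,\ (1-\tau)\lambda_k;\ D\big)\Big\}.\tag{9}$$

Given $B\ge1$, we set $\kappa=1/(LB)$ and

$$\bar u_j^{(k)}=\min\{2,\,u_j(w^{(k)},\lambda_k;D_k)\},\qquad \pi_j^{(k)}=\frac{\exp(-L(1-\kappa)\bar u_j^{(k)})}{\sum_l\exp(-L(1-\kappa)\bar u_l^{(k)})}.\tag{10}$$

Theorem 1 shows that single deficits may be as large as $B$, provided that their weighted mean is small.

**Theorem 1.** *Assume (i) and (ii). Suppose that in each iteration $k<\bar k$ of (4), either $\alpha_k=0$, or $\alpha_k=\kappa\tau$ and*

$$\max_{j,t}e_j(v_{k,t},D_{k,t})\le B,\qquad \frac1m\sum_{t=1}^m\sum_{j=1}^M\pi_j^{(k)}e_j(v_{k,t},D_{k,t})\le\frac14.\tag{11}$$

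*Then $u_j(w^{(k)},\lambda_k;D_k)\ge1$ and $h_j(w^{(k)})\le\lambda_k$ for all $j$ and all $k\le\bar k$.*

**Proof.** We prove by induction that

$$\Psi_k:=\sum_{j=1}^M\exp(-L\bar u_j^{(k)})\le e^{-L}.$$

This gives the first assertion, and the second follows from Lemma 2c.

For $\xi\sim\mathcal N(0,r^2I)$ we have $\Pr[\xi\notin Q]\le ne^{-32L}\le\Phi(-2)$. Thus $\bar u_j^{(0)}=2$ and $\Psi_0=Me^{-2L}\le e^{-L}$.

Assume that $\Psi_k\le e^{-L}$. If $\alpha_k=0$, then $\Psi_{k+1}\le\Psi_k$ by Lemma 2c. Otherwise, put

$$e_{jt}=e_j(v_{k,t},D_{k,t}),\qquad \bar e_j=\frac1m\sum_t e_{jt},\qquad y_t=(1-\alpha_k)w^{(k)}+\alpha_kv_{k,t}.$$

The pair $(y_t,\lambda_{k+1})$ is the convex combination, with weights $1-\kappa$ and $\kappa$, of $(w^{(k)},\lambda_k)$ and the trial pair in (9). Items *a* and *c* of Lemma 2 give

$$u_j(y_t,\lambda_{k+1};D_{k,t})\ge(1-\kappa)\bar u_j^{(k)}+\kappa(2-e_{jt})\ge1-\kappa B>0.$$

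By Lemma 2c, we may replace $D_{k,t}$ by $D_{k+1}$. Averaging over $t$ and using concavity again, we obtain

$$\bar u_j^{(k+1)}\ge(1-\kappa)\bar u_j^{(k)}+\kappa(2-\bar e_j).$$

The truncation at $2$ does not affect this inequality, since its right-hand side is at most $2$.

Now $0\le L\kappa\bar e_j\le1$, and $e^z\le1+2z$ on $[0,1]$. By (11) and Hölder's inequality,

$$\begin{aligned}\Psi_{k+1}&\le e^{-2L\kappa}\Big(\sum_je^{-L(1-\kappa)\bar u_j^{(k)}}\Big)\sum_j\pi_j^{(k)}e^{L\kappa\bar e_j}\\&\le e^{-2L\kappa}\,M^\kappa\,\Psi_k^{1-\kappa}\,\Big(1+\frac{L\kappa}2\Big)\\&\le\exp\big(-L+\kappa(\log M-L/2)\big)\le e^{-L}.\qquad\square\end{aligned}$$

## 3. Implementation

We now choose the points, the scaling matrices, the samples and the steps so that (11) holds. Algorithm 1 collects the rules.

**Selection of the scaling matrix.** The method stores a polytope $K$, a matrix $D$ and a center $v$. Initially $K=Q$, $D=I$ and $v=0$. For $\zeta\sim\mathcal N(0,D)$, the Gaussian width and the Steiner point of $K$ in the metric $D$ are

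$$W(K,D)=\mathbb E\,\sigma_K(\zeta),\qquad s(K,D)=\mathbb E\,\nabla\sigma_K(\zeta)=\mathbb E\big[\sigma_K(\zeta)D^{-1}\zeta\big].\tag{12}$$

The last equality is Gaussian integration by parts. To *recenter* means to replace $v$ by a point with

$$\|v-s(K,D)\|_D\le1/8.\tag{13}$$

A cut $\ell$ is processed by the following procedure.

> UPDATE($\ell$). Add the inequality $\ell\le0$ to $K$ and recenter. Then, as long as some stored inequality $b^Tw\le\beta$, normalized by $\|b\|_{D^{-1}}=1$, has $\beta-b^Tv<1$, replace $D$ by $D+bb^T/L$ and recenter.

We call the second operation a *rescaling*. It multiplies $\det D$ by $1+1/L$. A counter $\Pi$, initially zero, records the work done. Each cut and each rescaling adds $1+\|v^+-v\|_D$ to $\Pi$, where $v$ and $D$ are taken before the operation and $v^+$ is the new center.

**Lemma 4.** *Assume (ii). As long as all the processed cuts satisfy (6) and all the centers satisfy (13), we have $\Pi\le20nL^2$, and the diameter of $K$ in the norm $\|\cdot\|_D$ is at most $6nL^2$.*

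**Proof.** Write $W,s$ for the quantities (12) before an operation, and $W^+,s^+$ for those after it. For $p,p'\in K$,

$$W\ge\mathbb E\max\{\zeta^Tp,\zeta^Tp'\}=\|p-p'\|_D/\sqrt{2\pi},$$

so $K$ has diameter at most $3W$. We first analyze one operation under the hypothesis $W\le2nL^2$, which gives

$$3\sqrt n\,We^{-L/4}\le1/8.\tag{14}$$

*Change of the width.* A cut does not increase $W$. For a rescaling along $b$, write $\zeta=\zeta^\perp+Gb$, where $G=b^TD^{-1}\zeta$ is standard normal and independent of $\zeta^\perp$. With $\nu=\sqrt{1+1/L}$, the vector $\zeta^\perp+\nu Gb$ has covariance $D+bb^T/L$. The function

$$\chi(y)=\mathbb E\,\sigma_K(\zeta^\perp+yb)-y\,\sigma_K(b),\qquad y\in\mathbb R,$$

is convex, and its right derivative $\chi'$ takes values in $[-3W,0]$. By the rescaling rule and (13),

$$\mathbb E|\chi'(G)|=\sigma_K(b)-b^Ts\le9/8.$$

Convexity gives

$$W^+-W=\mathbb E[\chi(\nu G)-\chi(G)]\le\frac1{2L}\,\mathbb E\big[|\chi'(\nu G)|\,|G|\big].$$

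On $[-\sqrt L,\sqrt L]$, the density of $\nu G$ is at most $e^{1/2}$ times that of $G$. Hence the event $|\nu G|\le\sqrt L$ contributes at most $\frac98e^{1/2}\sqrt L$ to the last expectation. On its complement $|G|>\sqrt{L/2}$, and the contribution is at most $3We^{-L/4}\le1/8$. Therefore

$$W^+-W\le1/\sqrt L.\tag{15}$$

*Movement of the Steiner point.* Let $\psi\ge0$ be a square integrable function of $\zeta$. For $\|a\|_{D^{-1}}=1$, the variable $G_a=a^TD^{-1}\zeta$ is standard normal. We have $G_a\le\sqrt L+(G_a-\sqrt L)_+$ and $\mathbb E(G_a-\sqrt L)_+^2\le e^{-L/2}$. The Cauchy–Schwarz inequality and a maximization over $a$ give

$$\big\|\mathbb E[\psi D^{-1}\zeta]\big\|_D\le\sqrt L\,\mathbb E\psi+e^{-L/4}(\mathbb E\psi^2)^{1/2}.\tag{16}$$

For a cut that produces $K^+$, take $\psi=\sigma_K(\zeta)-\sigma_{K^+}(\zeta)$. Then $0\le\psi\le3W\|\zeta\|_{D^{-1}}$, and $\mathbb E\|\zeta\|^2_{D^{-1}}=n$. For a rescaling, take

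$$\psi=\mathbb E_{G'}\,\sigma_K(\zeta+G'b/\sqrt L)-\sigma_K(\zeta),$$

where $G'$ is an independent standard normal variable. If $p\in K$ maximizes $\zeta^Tp$, then for every $y$

$$0\le\sigma_K(\zeta+y)-\sigma_K(\zeta)-y^Tp\le3W\|y\|_{D^{-1}},$$

so $0\le\psi\le3W$.

In both cases $\mathbb E\psi=|W^+-W|$, and integration by parts in $\zeta$ gives $\mathbb E[\psi D^{-1}\zeta]=\pm(s^+-s)$. By (14) and (16),

$$\|s^+-s\|_D\le\sqrt L\,|W^+-W|+1/8.\tag{17}$$

*Number of rescalings.* Initially $W\le n$. By (15), the bound $W\le n+nL^{3/2}\le2nL^2$ persists up to and including rescaling number $nL^2$. If that rescaling took place, the ball in (ii), which remains in $K$, would give

$$6nL^2\ge3W\ge2\rho(\det D)^{1/(2n)}=2\rho(1+1/L)^{L^2/2}\ge2\rho e^{L/4}.$$

This contradicts the choice of $L$. Thus there are fewer than $nL^2$ rescalings, and $W\le2nL^2$ throughout. The total increase of $W$ is at most $nL^{3/2}$, and its total decrease is at most $n+nL^{3/2}$.

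*Number of cuts.* At most $nL^2$ cuts trigger a rescaling. After any other cut, $\ell(v^+)\le-\|\nabla\ell\|_{D^{-1}}$. By (6) and (13), this gives $\|v^+-v\|_D>1/2$ and $\|s^+-s\|_D>1/4$. Then (17) shows that $W$ decreases by more than $1/(8\sqrt L)$. There are at most $8\sqrt L(n+nL^{3/2})\le9nL^2$ such cuts.

Altogether there are at most $11nL^2$ operations. By (13) and (17), each adds at most $\frac{11}8+\sqrt L\,|W^+-W|$ to the counter. Hence $\Pi\le(\frac{121}8+3)nL^2\le20nL^2$. □

To recenter, we average $O(n^2L^5)$ independent maximizers of $\zeta^Tw$ over $K$. By the diameter bound and the bounded differences inequality, the average satisfies (13) except with probability $e^{-L}$. This requires only linear programs over the stored polytope, and no oracle calls.

**Test of a single function.** During iteration $k$, a function is tested as follows.

> TEST($j$). Draw a fresh $\xi\sim\mathcal N(0,r^2D^{-1})$, and query $h_j$ at $(1-\tau)w^{(k)}+\tau v+\xi$ with level $(1-\tau)\lambda_k$. If a cut $\ell$ is returned, call UPDATE($\ell$). Repeat, always with the current $v$ and $D$, until $50L$ consecutive queries are confirmed.

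The queries of a test fall into *series*, each ending with a cut or with the $50L$-th confirmation. Since $\Phi(-2)>1/50$, a series that starts with $e_j(v,D)>0$ ends the test with probability at most $e^{-L}$.

The method cannot observe the deficits, but Lemma 5 bounds them afterwards in terms of the counter.

**Lemma 5.** *Let $(v,D)$ and $(v',D')$ be the stored pairs at an earlier and a later moment of one iteration, and let $\Delta$ be the increase of $\Pi$ between them. If $e_j(v',D')=0$, then*

$$e_j(v,D)\le5\sqrt L\,\Delta.$$

**Proof.** If $\Delta=0$, the pairs coincide. Otherwise $\Delta\ge1$. Since the matrices increase, $\|v'-v\|_D\le\Delta$. There are at most $\Delta$ rescalings between the two moments, so $\log(\det D'/\det D)\le\Delta/L$. We pass from $D'$ to $D$ by Lemma 2d, and then from $v'$ to $v$ by Lemma 2b. As $\tau/r=4\sqrt L$ and $L\ge9$,

$$e_j(v,D)\le2+\sqrt{\Delta/L}+4\sqrt L\,\Delta\le5\sqrt L\,\Delta.\qquad\square$$

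**Selection of the sample and of the step.** We set

$$S=\big\lceil n^{1/2}q^{-1/4}\big\rceil,\qquad B=5\sqrt L\,S,\qquad \kappa=\frac1{LB},\qquad m=\lceil120LB\rceil.\tag{18}$$

The sample is drawn from an estimate of $\pi^{(k)}$. A step is taken only if the counter has grown by at most $S$ during the iteration. Up to logarithmic factors, there are then $S\sqrt q$ accepted iterations and at most $n/S$ rejected ones. The value of $S$ balances these numbers.

---

**Algorithm 1** Variable metric stochastic cutting plane method.

Set $w^{(0)}=v=0$, $\lambda_0=1$, $K=Q$, $D=I$ and $\Pi=0$. Abort whenever $K$ becomes empty or $\Pi>20nL^2$.

FOR $k=0,1,\dots$

STEP 1. *Sampling probabilities.* If $\lambda_k\le\varepsilon$, return $w^{(k)}$. Set $D_k=D$. For each $j$, query $h_j$ with level $\lambda_k$ at $200L^3$ independent points $w^{(k)}+\xi$, where $\xi\sim\mathcal N(0,r^2D_k^{-1})$, and discard any cuts. Clip the frequency of confirmations to $[\Phi(1),\Phi(2)]$ and apply $\Phi^{-1}$ to obtain $\hat u_j$. Define $\hat\pi$ by (10), with $\hat u_j$ in place of $\bar u_j^{(k)}$.

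STEP 2. *Sampled tests.* For $t=1,\dots,m$, record $(v_{k,t},D_{k,t})=(v,D)$, then draw $j_t\sim\hat\pi$ and run TEST($j_t$).

STEP 3. *Full pass.* Run TEST($j$) for $j=1,\dots,M$.

STEP 4. *Step size.* If $\Pi$ has grown by at most $S$ in this iteration, set $\alpha_k=\kappa\tau$. Otherwise set $\alpha_k=0$. Apply (4).

END FOR

---

**Theorem 2.** *Assume (i) and (iii), and let $q$ be admissible. Algorithm 1 makes at most*

$$O\big((n+Mn^{1/2}q^{1/4})L^6\big)$$

*oracle calls. If (ii) also holds, then with probability at least $1-\delta$ it returns a point $w$ with $\max_jh_j(w)\le\varepsilon$.*

**Proof.** *Cost.* At most $\lceil L/(\kappa\tau)\rceil=O(S\sqrt q\,L^{5/2})$ iterations are accepted. By the abort rule, at most $20nL^2/S$ are rejected. Thus there are $O(n^{1/2}q^{1/4}L^{5/2})$ iterations. Apart from the series that end with a cut, each iteration makes at most

$$200ML^3+50L(m+M)=O((M+S)L^3)$$

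calls. The series that end with a cut make $O(nL^3)$ calls in total. Since $Sn^{1/2}q^{1/4}\le2n$, the bound follows.

*Exceptional events.* In iteration $k$, define

$$X_t=\min\{1,\ e_{j_t}(v_{k,t},D_{k,t})/B\},$$

and let $\mu_t$ be the conditional expectation of $X_t$ just before $j_t$ is drawn. We call each of the following events a failure:

1. A center violates (13).
2. A cut returned in a test violates (6).
3. A call of TEST($j$) ends with $e_j(v,D)>0$.
4. An estimate has $|\hat u_j-\bar u_j^{(k)}|>1/L$.
5. An iteration has $\frac12\sum_t\mu_t>\sum_tX_t+L$.

*Condition (11).* Consider an accepted iteration in which no failure occurs. In Step 3, each $h_j$ reaches zero deficit. Since the counter grows by at most $S$, Lemma 5 gives

$$e_j(v_{k,t},D_{k,t})\le5\sqrt L\,S=B\qquad\text{for all }j,t.$$

This is the first part of (11). It also shows that the truncation in $X_t$ is inactive for every possible value of $j_t$.

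Let $\Delta_t$ be the increase of $\Pi$ during TEST($j_t$). By Lemma 5, $X_t\le\Delta_t/S$, so $\sum_tX_t\le1$. As failure 5 does not occur, $\sum_t\mu_t\le2(1+L)\le4L$. As failure 4 does not occur, $\pi_j^{(k)}\le e^2\hat\pi_j$. Consequently,

$$\frac1m\sum_t\sum_j\pi_j^{(k)}e_j(v_{k,t},D_{k,t})\le\frac{e^2B}m\sum_t\mu_t\le\frac{4e^2}{120}<\frac14.$$

Theorem 1 and Lemma 4 therefore apply up to the first failure. Until then, by Lemma 2c, $u_j(w^{(k)},\lambda_k;D)\ge1$ for every matrix $D$ stored during iteration $k$. If no failure occurs, the algorithm does not abort and its output is correct.

*Probability of a failure.* Condition on a history without failures. Each occasion for a failure of type 1, 2 or 3 produces it with probability at most $2e^{-L/2}$. This follows from the recentering estimate, Lemma 3 and the estimate for a series, respectively.

For type 4, Hoeffding's inequality shows that the frequency is within $1/(20L)$ of its mean, except with probability $2e^{-L}$. This suffices because $\bar u_j^{(k)}\in[1,2]$ and $\Phi'\ge1/20$ on $[1,2]$.

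For type 5, the inequality $e^{-z}\le1-z/2$ on $[0,1]$ shows that $\exp\big(\sum_{t\le t'}(\mu_t/2-X_t)\big)$ is a supermartingale in $t'$. By Markov's inequality, the probability is at most $e^{-L}$.

The number of occasions is bounded by a fixed polynomial in $n,M,L$. By the choice of $L$, a first failure occurs with probability at most $\delta$. □

## 4. Application to finite sums

We return to problem (1). Each function $h_j$ will represent one mini-batch.

**Theorem 3.** *Let $f_1,\dots,f_N,R:\mathbb R^d\to\mathbb R$ be convex, with $|f_i+R|\le1$ on $[-1,1]^d$, and let $\varepsilon,\delta\in(0,1/2)$.*

a. *A randomized algorithm finds, with probability at least $1-\delta$, a point $x\in[-1,1]^d$ with $P(x)\le P^*+\varepsilon$, using*

$$O\Big((d+Nd^{3/4})\log^7\frac d{\varepsilon\delta}\Big)$$

*calls to the oracles of the $f_i$.*

b. *If, in addition, $N\le d$ and each $f_i+R$ is a maximum of at most $p$ affine functions, where the bound $p$ is known, then the factor $d+Nd^{3/4}$ can be replaced by $d+N\sqrt d\,\log^{1/4}(2pd)$.*

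**Proof.** Let $M=\min\{N,d\}$ and $n=d+M\le2d$. Partition the indices into nonempty mini-batches $\mathcal B_1,\dots,\mathcal B_M$ of size at most $\lceil N/M\rceil$, and put

$$F_j=\frac1{|\mathcal B_j|}\sum_{i\in\mathcal B_j}f_i+R,\qquad \omega_j=\frac{|\mathcal B_j|}N.$$

Then $P=\sum_j\omega_jF_j$, and $|F_j|\le1$ on the box. For a target value $c\in[-1,1]$ and $w=(x,z)\in Q=[-1,1]^{d+M}$, define

$$h_j(x,z)=\frac13\max\Big\{0,\ F_j(x)-2z_j,\ 2\sum_l\omega_lz_l-c\Big\},\tag{19}$$

and let $h_j=+\infty$ outside $Q$. Property (i) holds. Inside $Q$, the oracle in (iii) costs $|\mathcal B_j|$ calls, and its cut is the linearization of $h_j$ at the query point. Outside $Q$, it returns a large multiple of a violated box constraint, at no cost.

Put $\eta=\varepsilon/3$. If $\max_jh_j(x,z)\le\eta/6$, then

$$P(x)\le2\sum_j\omega_jz_j+\eta/2\le c+\eta.\tag{20}$$

We next show that (ii) holds with $\rho=\eta/7$ whenever $c\ge P^*+\eta$. Let $x^*$ be a minimizer, and let $w^\circ=(x^*,z^\circ)\in Q$, where $z_j^\circ=F_j(x^*)/2+\eta/4$. The last two expressions in the maximum in (19) are convex, at most $-\eta/2$ at $w^\circ$, and at most $3$ on $Q$. They are therefore nonpositive on $(1-\rho)w^\circ+\rho Q$, and this set contains a ball of radius $\rho$.

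Finally, we bisect on $c$, starting from $[a,b]=[-1,1]$ with any point of the box as incumbent. At $c=(a+b)/2$, we run Algorithm 1 with $\rho=\eta/7$, accuracy $\eta/6$ and failure probability $\delta/T$, where $T=\lceil\log_2(2/\eta)\rceil$. If it returns a point with $P(x)\le c+\eta$, which we check with $N$ calls, that point becomes the incumbent and we set $b=c$. Otherwise we set $a=c$.

The incumbent always satisfies $P(x)\le b+\eta$. By Theorem 2 and (20), with probability at least $1-\delta$ every run with $c\ge P^*+\eta$ succeeds, so $a<P^*+\eta$ throughout. After $T$ runs we have $b-a\le\eta$, and hence $P(x)\le P^*+\varepsilon$.

In each run, $L=O(\log(d/(\varepsilon\delta)))$. The total number of calls is

$$O\Big(\Big\lceil\frac NM\Big\rceil\big(d+Md^{1/2}q^{1/4}\big)\log^7\frac d{\varepsilon\delta}\Big).$$

With $q=n$, this gives item *a*, both for $N\le d$ and for $N>d$.

In item *b*, the mini-batches are singletons. At almost every query point, the gradient of a cut is a positive multiple of one of $p+2n+1$ vectors. These come from the $p$ affine pieces, the $2n$ box constraints and the last expression in (19). Hence $q=\min\{n,\log(p+2n+1)\}$ is admissible. □

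**Corollary 1.** *For $N\le d^{1/4}$, success probability $2/3$ and $\varepsilon$ below an absolute constant, the randomized oracle complexity of (1) lies between $\Omega(d\log(1/\varepsilon))$ and $O(d\log^7(d/\varepsilon))$.*

**Proof.** The upper bound is Theorem 3a. By [9], a bounded-error randomized algorithm needs $\Omega(d\log(1/\varepsilon))$ first-order calls to minimize, over $[-1,1]^d$, one convex function that is $1$-Lipschitz in the maximum norm. Subtracting its value at the origin, which costs one call, makes such a function bounded by one on the box. Take all the $f_i$ equal to it, and $R=0$. □

The next corollary concerns decomposable submodular minimization. When all the summands have full support, the bound of [10, Theorem 1.4] for this problem is $\tilde O(Nd^2)$ evaluations.

**Corollary 2.** *Let $G_1,\dots,G_N$ be submodular functions on a ground set of size $d$, with values in $[-1,1]$. A set that minimizes $\sum_iG_i$ up to an additive error $\varepsilon$ can be found, with probability at least $1-\delta$, using $\tilde O(d^2+Nd^{7/4})$ evaluations of single summands.*

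**Proof.** The Lovász extension of $G_i$ is convex and bounded by one on $[0,1]^d$. Its value and a subgradient are obtained from $d+1$ evaluations. Apply Theorem 3a to the extensions, with accuracy $\varepsilon/N$. The sum of the extensions at the output $x$ is a convex combination of the values of $\sum_iG_i$ on at most $d+1$ threshold sets of $x$. The best of these sets is found with $N(d+1)$ further evaluations. □

**Remark 1.** Algorithm 1 needs a subgradient only when it processes a cut, and all its other queries need only function values. For $N\le d$, the method of Theorem 3 therefore uses just $\tilde O(d)$ subgradients of single losses.

**Remark 2.** The same gain cannot be obtained by adapting only the size of uniformly drawn samples. Let $f_2=\dots=f_N=R=0$, and let $\varepsilon$ be a small multiple of $1/N$. Then $\Omega(d)$ calls to $f_1$ are needed, and a uniform sample of size $N_k$ contains $f_1$ with probability at most $N_k/N$. A method that evaluates each fresh uniform sample at a bounded number of points thus makes $\Omega(Nd)$ calls in expectation, whatever its metric and its sample sizes.

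## 5. Conclusions

We have shown that a variable metric and adaptive mini-batch sampling together minimize an average of $N$ bounded convex functions over a box with $\tilde O(d+Nd^{3/4})$ oracle calls, regardless of the conditioning. Up to logarithmic factors, this is $\min\{N,d^{1/4}\}$ times fewer than the number of calls of full-batch cutting plane methods, and it is optimal for $N\le d^{1/4}$. We do not claim that the exponent $3/4$ is optimal for larger $N$.

The method is a theoretical one, and it has not been tested numerically. Its logarithmic factors have not been optimized, its scaling matrices are dense, and its auxiliary computations, though polynomial, are expensive. A practical version would require a cheaper way to maintain the ellipsoids of Lemma 4.
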